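# A short proof of the convergence rate of adaptive maximum likelihood estimators in latent variable models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a generalized linear latent variable model is an integral, commonly evaluated by adaptive Gauss–Hermite quadrature. Bianconcini (2014) stated that, with $n$ individuals, $p$ items and $k$ quadrature points per dimension, the resulting estimator has error $O_p[\max(n^{-1/2},p^{-[k/3+1]})]$. The original derivation uses formal Laplace series indexed by pairs of set partitions. It also uses a bound for single integrals that is now known to be too optimistic when $3$ divides $k$. We prove the stated rate for every $k$, under an explicit form of the original regularity conditions, from Taylor's formula in one scalar variable. The same estimate covers the maximizer of the approximated likelihood, for which the exponent improves to $\lceil k/3\rceil+1$.

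## 1. Introduction

Latent variable models explain the dependence among many responses by a few unobserved factors, such as abilities or attitudes. In the Generalized Linear Latent Variable Model (GLLVM) of Moustaki and Knott [11], the factors $z\in\mathbb R^q$ have the standard normal density $h$. Given $z$, the items $y_1,\dots,y_p$ are independent, with densities

$$g_j(y_j|z)=\exp\Big\{\frac{y_j\eta_j-b_j(\eta_j)}{\phi_j}+c_j(y_j,\phi_j)\Big\},\qquad \eta_j=\alpha_{0j}+\alpha_j^\top z .$$

Let $\theta\in\Theta\subset\mathbb R^d$ collect those intercepts, loadings and scale parameters that are unknown. The density of one response vector is

$$f(y;\theta)=\int_{\mathbb R^q}e^{-L(z)}\,dz,\qquad L(z)=-\sum_{j=1}^p\log g_j(y_j|z)-\log h(z).\tag{1.1}$$

This integral rarely has a closed form. The Adaptive Gauss–Hermite (AGH) quadrature of Naylor and Smith [12], in the version of Liu and Pierce [9], centers a $k$-point rule at the mode of the integrand and scales it by the curvature. For $k=1$ it is the Laplace approximation, applied to the GLLVM by Huber, Ronchetti and Victoria-Feser [6].

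Bianconcini [2, Proposition 3.2.1] gave the rate $\max(n^{-1/2},p^{-[k/3+1]})$ for AGH-based estimators, where $[\,\cdot\,]$ is the integer part. That argument identifies the quadrature with a truncated Laplace series, orders the terms of the series by means of set partitions, and divides one series by another. Remainders are not estimated.

Jin and Andersson [7] later showed that the exponent for a single integral is $[(k+2)/3]$. This is smaller by one than the exponent used in [2] when $3$ divides $k$. Bilodeau, Stringer and Tang [3] proved the corrected bound with full control of the remainders, and in [4] carried the analysis over to mixed models and their estimators. The proof in [3], which does not need convexity, splits the domain into three regions and the local error into seven terms. Applied separately to the numerator and the denominator of the score, these bounds do not give the exponent $[k/3+1]$ for every $k$.

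Here we obtain that exponent directly. We deform the Gaussian integrand into the actual one and apply Taylor's formula in the deformation parameter. No coefficient has to be computed, because only degrees and parities matter, and convexity disposes of the tail. The missing power of $p$ is recovered by subtracting a constant from the score, which leaves the error of a ratio unchanged.

Several ingredients are borrowed. Counting degrees and parities underlies [9], [7] and [3]. Expansion in a scale parameter is standard in Laplace's method; see Katsevich [8] for a recent treatment of that method with explicit remainders. The passage from score error to estimation error follows Vonesh [15], Bianconcini [2] and Ogden [13]. Our contribution is a single short estimate that keeps track of the order of vanishing at the mode, and so handles the likelihood, the approximated score and the exact gradient together.

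Section 2 defines the estimators, Section 3 states the results, Section 4 examines the hypotheses, and Section 5 concludes. The whole proof of the theorem of [2] is in Appendices A.1 and B. Appendix A.2 treats the maximizer, and Appendix C verifies the hypotheses for binary items.

## 2. Estimation by adaptive Gauss–Hermite quadrature

Throughout, $k$ and $q$ are fixed. Each $b_j$ is finite on $\mathbb R$, hence smooth and convex, each $\phi_j$ is positive, and $c_j$ is smooth in $\phi_j$. As in [2], we take $f$ to be twice continuously differentiable in $\theta$, with differentiation under the integral sign allowed. We write $D^i$ for derivatives in the latent variable, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms.

Let $G[F]=\int F(u)h(u)\,du$, and let $Q[F]=\sum_i\omega_iF(u_i)$ be the product Gauss–Hermite rule for $h$ with $k$ points per dimension. We use only three classical properties of this rule:

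- its weights are positive;
- it is invariant under $u\mapsto-u$;
- it agrees with $G$ on polynomials of total degree less than $2k$.

Since
$$D^2L=I+\sum_j\phi_j^{-1}b_j''(\eta_j)\alpha_j\alpha_j^\top\succeq I,$$
the function $L$ has a unique minimizer $\hat z$. Let $\Psi=D^2L(\hat z)^{-1}=TT^\top$ be the Cholesky factorization. Then $\|T\|\le1$, and $\hat z$ and $T$ are smooth in $\theta$ by the implicit function theorem. For any function $s(z)$, put

$$\bar s(u)=s(\hat z+Tu),\qquad V(u)=L(\hat z+Tu)-L(\hat z),\qquad w(u)=e^{|u|^2/2-V(u)}.$$

The density (1.1) and its AGH approximation are

$$f=(2\pi)^{q/2}\det(T)\,e^{-L(\hat z)}G[w],\qquad \tilde f=(2\pi)^{q/2}\det(T)\,e^{-L(\hat z)}Q[w].\tag{2.1}$$

The posterior mean of $s$ given $y$ and its AGH approximation are

$$E[s]=\frac{G[\bar sw]}{G[w]},\qquad \tilde E[s]=\frac{Q[\bar sw]}{Q[w]}.\tag{2.2}$$

Consider a random sample of $n$ individuals, indexed by $l$, from $f(\cdot\,;\theta_0)$. Let $\ell=\sum_l\log f_l$ and $\tilde\ell=\sum_l\log\tilde f_l$. Denote the complete-data scores by $s_a=-\partial L/\partial\theta_a$, $a=1,\dots,d$. The exact score $S=\nabla\ell$ and its approximation $\tilde S$ have components

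$$S_a(\theta)=\sum_{l=1}^nE_l[s_{a,l}],\qquad \tilde S_a(\theta)=\sum_{l=1}^n\tilde E_l[s_{a,l}].\tag{2.3}$$

The estimator of [2, equation (2.8)] solves $\tilde S(\theta)=0$, the equation used by the EM algorithm. In [2], $\tilde S$ is identified with $\nabla\tilde\ell$. The two differ, because the nodes $\hat z+Tu_i$ move with $\theta$; see Stringer [14] on the exact gradient. We treat both equations.

## 3. Statistical properties of the estimators

The dimension $d$ may grow with $p$, so we measure parameter vectors by the root mean square $|x|_d=d^{-1/2}|x|$. When $d$ is fixed, the choice of norm is immaterial.

### 3.1. Accuracy of the approximated scores

Put $r_m=\lceil(k+m)/3\rceil$, so that

$$r_0=[(k+2)/3],\qquad r_1=[k/3+1],\qquad r_3=r_0+1\ge r_1 .$$

Let $N=2r_3$ and $\rho=1+\max_i|u_i|$. The ball $B=\{z:|z-\hat z|\le\rho\}$ contains all the nodes $\hat z+Tu_i$. For a smooth function $s$, set

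$$\|s\|_*=\max\Big\{\max_{0\le i\le N}\sup_B\|D^is\|,\ E[s^2]^{1/2}\Big\}.$$

Let $M=M(y,\theta)$ be the smallest number in $[1,\infty]$ such that

$$\|\Psi\|\le\frac Mp,\qquad \max_{1\le i\le N+2}\sup_B\|D^iL\|\le Mp,\qquad \frac1d\sum_{a=1}^d\|s_a\|_*^2\le M^2 .\tag{3.1}$$

Thus $M$ is the constant implicit in the usual Laplace orders $\Psi=O(p^{-1})$, $D^iL=O(p)$ and $s_a=O(1)$. Except in Appendix C, $C$ denotes positive constants that depend only on $k$ and $q$.

**Proposition 3.1.1 (Posterior means).** *Let $m\in\{1,3\}$, and let $s$ be smooth with $s(z)-s(\hat z)=O(|z-\hat z|^m)$ as $z\to\hat z$. Then*

$$|\tilde E[s]-E[s]|\le C\|s\|_*\,(M^5/p)^{r_m}.$$

Every smooth function qualifies with $m=1$, and this gives the first bound below. The second comes from the case $m=3$: the motion of the nodes cancels the linear and quadratic Taylor terms of the score without changing its posterior mean.

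**Proposition 3.1.2 (Scores).** *Let $\kappa=5r_3+6$. For every sample and every $\theta$,*

$$|\tilde S-S|_d\le Cp^{-r_1}\sum_{l=1}^nM_l^\kappa,\qquad |\nabla\tilde\ell-S|_d\le Cp^{-r_3}\sum_{l=1}^nM_l^\kappa .$$

Both propositions are proved in Appendix A. For $k=1$, the second bound has the order $np^{-2}$ found by Ogden [13] for the Laplace score in a binomial model.

### 3.2. Asymptotic behavior of the estimators

Let $n,p\to\infty$ at arbitrary relative rates. Let $U\subset\Theta$ be a compact convex set that contains $\theta_0$ and may depend on $n$ and $p$. We assume the following.

- **$A_1$.** $\sup_{\theta\in U}n^{-1}\sum_lM_l(\theta)^\kappa=O_p(1)$.
- **$A_2$.** $|n^{-1}S(\theta_0)|_d=O_p(n^{-1/2})$.
- **$A_3$.** For some constant $\lambda>0$, with probability tending to one, $-\nabla^2\ell(\theta)\succeq n\lambda I$ for all $\theta\in U$.

None of these conditions refers to the quadrature error. They make explicit what is used in [2, Section 3.1 and Appendix B], as follows.

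The derivation in [2] uses the Laplace orders (3.1) uniformly over the individuals, at the random point $\hat\theta$. Condition $A_1$ requires them only on average over the individuals.

Condition $A_2$ is invoked in the last step of [2, Appendix B]. It follows from Markov's inequality whenever the individual scores have mean zero and bounded variances, since $|n^{-1}S(\theta_0)|_d^2$ then has expectation $O(n^{-1})$.

Finally, [2] assumes that $\hat\theta-\theta_0=o_p(1)$ and that $n^{-1}\nabla^2\ell$, at points tending to $\theta_0$, converges to a nonsingular expected Hessian. This limit is minus an information matrix, so it is negative definite. Hence $A_3$ holds on a ball $U$ that shrinks slowly enough to contain $\hat\theta$ with probability tending to one.

Let $\Phi$ be either $\tilde S$ or $\nabla\tilde\ell$. To allow for the boundary, we call $\hat\theta\in U$ a *solution in $U$* of $\Phi=0$ if

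$$\Phi(\hat\theta)^\top(\theta-\hat\theta)\le0\qquad\text{for all }\theta\in U.\tag{3.2}$$

Every root in $U$ is a solution, and every interior solution is a root. For $\Phi=\nabla\tilde\ell$, every maximizer of $\tilde\ell$ over $U$ is a solution.

**Proposition 3.2.1 (Consistency).** *Assume $A_1$–$A_3$. Each of the equations $\tilde S=0$ and $\nabla\tilde\ell=0$ has a solution in $U$. Any estimator $\hat\theta$ that is such a solution with probability tending to one satisfies*

$$|\hat\theta-\theta_0|_d=O_p\big[\max\big(n^{-1/2},\,p^{-[k/3+1]}\big)\big].\tag{3.3}$$

*Moreover, $|\hat\theta-\hat\theta_{\rm ML}|_d=O_p(p^{-[k/3+1]})$, where $\hat\theta_{\rm ML}$ maximizes $\ell$ over $U$. For the equation $\nabla\tilde\ell=0$, both bounds hold with the exponent $\lceil k/3\rceil+1$.*

The proof is in Appendix B. For fixed $d$, the second bound shows that $\sqrt n(\hat\theta-\theta_0)$ inherits the limit law of the exact estimator as soon as $\sqrt n\,p^{-[k/3+1]}\to0$.

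## 4. Scope of the regularity conditions

### 4.1. Binary items

For binary items, the curvature is not uniformly of order $p$, because some individuals have extreme factor values. The averaging in $A_1$ accommodates them.

**Proposition 4.1.1.** *Fix $K\ge1$ and $0<\gamma\le1$. Suppose that the items are Bernoulli, that $\Theta$ is compact and convex, and that all intercepts and loadings, whether known or ranging over $\Theta$, are bounded by $K$ in absolute value. Suppose also that the true loadings satisfy $\sum_j\alpha_j\alpha_j^\top\succeq(p/K)I$.*

*(a) For any $d$, conditions $A_1$ and $A_2$ hold if $|\theta-\theta_0|_d\le\min(n,p)^{-\gamma}$ on $U$.*

*(b) If $d\le Kp^{1-\gamma}$, then $A_1$–$A_3$ hold with $U=\Theta$.*

Part (b) describes the calibration of a possibly growing number of new items against a bank of known ones. In that setting, (3.3) holds for every root in $\Theta$ and for the global maximizer of $\tilde\ell$, with no further assumption.

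### 4.2. Models with all item parameters free

Nonsingularity of the information, here as in the last step of [2], must be uniform in $p$. This is a real restriction. Replacing every $\alpha_{0j}$ by $\alpha_{0j}+t\alpha_{j1}$ amounts to shifting the mean of $z_1$ by $t$, and one individual carries information at most $1$ about $t$. If all the intercepts are free, the smallest eigenvalue of the information is therefore at most $1/\sum_j\alpha_{j1}^2$, typically of order $p^{-1}$. Cui and Xu [5] analyze such nearly flat directions for the exact estimator.

The restriction cannot simply be removed from the theorem. Take binary items as in Proposition 4.1.1 and $k=1$, with each loading either free or fixed at zero. The equation $\nabla L_l(\hat z_l)=0$ gives

$$\sum_{a:\ \theta_a\text{ a loading}}\theta_a\tilde S_a(\theta)=\sum_l\hat z_l^\top\sum_j\alpha_j\{y_{jl}-b_j'(\alpha_{0j}+\alpha_j^\top\hat z_l)\}=\sum_l|\hat z_l|^2 .$$

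At a root of $\tilde S$, all the modes therefore vanish, so $\sum_j\alpha_j\{y_{jl}-b_j'(\alpha_{0j})\}=0$ for every $l$. Let $n$ grow so fast that all $2^p$ response patterns occur with probability tending to one. Comparing two patterns that differ only in item $j$ gives $\alpha_j=0$. Thus no root is consistent, and (3.3) fails.

We claim no unconditional rate for such models. If $A_1$ holds and $A_3$ holds with a sequence $\lambda\to0$, Appendix B still gives $|\hat\theta-\hat\theta_{\rm ML}|_d=O_p(\lambda^{-1}p^{-r})$, with $r=r_1$ for $\tilde S$ and $r=r_3$ for $\nabla\tilde\ell$.

## 5. Conclusions

The rate stated in [2] holds for every number of quadrature points under the regularity conditions used there, although the single-integral bound from which it was derived does not. The explanation is a count of degrees. Each power of $p^{-1/2}$ raises the polynomial degree by at most three, and each order of vanishing at the mode lowers it by two. The orders of vanishing $m=0,1,3$ correspond to the likelihood, the approximated score and the exact gradient, and in each case the error exponent is $\lceil(k+m)/3\rceil$.

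## Appendix A: Error of the multivariate AGH approximation

### A.1. Proof of Proposition 3.1.1

Put $\varepsilon=(M^5/p)^{1/2}$ and $r=r_m$. Subtracting $s(\hat z)$ leaves $\tilde E[s]-E[s]$ unchanged and at most doubles $\|s\|_*$. We may thus assume that $s(\hat z)=0$ and $\|s\|_*\le1$. Then $|\tilde E[s]-E[s]|\le2$, which settles the case $\varepsilon>1/\rho$.

Let $\varepsilon\le1/\rho$. The ball $\Omega=\{u:|u|\le1/\varepsilon\}$ contains the unit ball and the nodes $u_i$. Since $\|T\|\le(M/p)^{1/2}\le\varepsilon$, the map $u\mapsto\hat z+Tu$ sends $\Omega$ into $B$. On $\Omega$, therefore, $|\bar s|\le1$ and

$$\|D^i\bar s\|\le\varepsilon^i,\qquad \|D^{i+2}V\|\le M^2(M/p)^{i/2}\le\varepsilon^i\qquad(1\le i\le N).\tag{A.1}$$

We first prove that

$$|(Q-G)[\bar sw]|\le C\varepsilon^{2r_m}.\tag{A.2}$$

The argument also applies to $s\equiv1$ with $m=0$.

*Deformation.* For $0\le t\le1$, set

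$$V_t(u)=\int_0^1(1-\tau)\,D^2V(\tau tu)[u,u]\,d\tau,\qquad F_t(u)=\bar s(tu)\,e^{|u|^2/2-V_t(u)} .$$

Since $V(0)=0$, $DV(0)=0$ and $D^2V(0)=I$, we have $V_0(u)=|u|^2/2$ and $V_t(u)=t^{-2}V(tu)$ for $t>0$. In particular, $F_1=\bar sw$. By (A.1), on $\Omega$,

$$|\partial_t^iV_t|\le\tfrac16\varepsilon^i|u|^{i+2}\quad(1\le i\le N),\qquad\text{and hence}\qquad \big|V_t-\tfrac12|u|^2\big|\le\tfrac16|u|^2 .\tag{A.3}$$

By the product rule, $\partial_t^jF_t$ is $e^{|u|^2/2-V_t}$ times a fixed linear combination of terms

$$\partial_t^{i_0}\{\bar s(tu)\}\;\partial_t^{i_1}V_t\cdots\partial_t^{i_\nu}V_t,\qquad i_0+\dots+i_\nu=j,\quad i_0\ge0,\quad i_1,\dots,i_\nu\ge1.\tag{A.4}$$

Consequently,

$$|\partial_t^jF_t(u)|\le C\varepsilon^j(1+|u|)^{3j}e^{|u|^2/6}\qquad(u\in\Omega,\ j\le N).\tag{A.5}$$

*Exactness.* At $t=0$, the term (A.4) is a homogeneous polynomial in $u$ of degree $j+2\nu$, with coefficients bounded by $C$. It vanishes unless $i_0\ge m$, in which case $\nu\le j-m$. So $P_j=\partial_t^jF_t|_{t=0}$ is a polynomial with the parity of $j$ and degree at most $3j-2m$.

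For odd $j$, symmetry gives $Q[P_j]=G[P_j]=0$. For even $j<2r$, the degree is at most $6(r-1)-2m<2k$. Hence the Taylor polynomial $P=\sum_{j<2r}P_j/j!$ satisfies $Q[P]=G[P]$.

Taylor's formula in $t$ and (A.5) give $|F_1-P|\le C\varepsilon^{2r}(1+|u|)^{6r}e^{|u|^2/6}$ on $\Omega$, and therefore

$$Q\big[|F_1-P|\big]+G\big[|F_1-P|\mathbf 1_\Omega\big]\le C\varepsilon^{2r}.\tag{A.6}$$

*Tail.* By (A.3), $V(u)\ge|u|^2/3$ on $\Omega$. Outside $\Omega$, convexity gives
$$V(u)\ge\varepsilon|u|\,V\Big(\frac{u}{\varepsilon|u|}\Big)\ge\frac{|u|}{3\varepsilon}\ge\frac{|u|}3 .$$
Together with (A.3), this shows that $G[w]$ and $Q[w]$ lie between $C^{-1}$ and $C$. Bounding $\mathbf 1_{\Omega^c}$ by powers of $\varepsilon|u|$, we also get

$$G[w\mathbf 1_{\Omega^c}]\le C\varepsilon^{4r},\qquad G\big[|P|\mathbf 1_{\Omega^c}\big]\le C\varepsilon^{2r}.$$

By the Cauchy–Schwarz inequality,
$$G\big[|F_1|\mathbf 1_{\Omega^c}\big]^2\le E[s^2]\,G[w]\,G[w\mathbf 1_{\Omega^c}]\le C\varepsilon^{4r}.$$
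These bounds, (A.6) and $Q[P]=G[P]$ prove (A.2).

*Ratio.* From (2.2),

$$\tilde E[s]-E[s]=\frac{(Q-G)[\bar sw]-\tilde E[s]\,(Q-G)[w]}{G[w]} .\tag{A.7}$$

Since $s(\hat z)=0$, we have $P_0=0$, while $Q[P_1]=0$ by symmetry. Taylor's formula and (A.5) with $j=2$ then give $|\tilde E[s]|=|Q[F_1]|/Q[w]\le C\varepsilon^2$. By (A.2), applied to $s$ and to $1$, the right side of (A.7) is at most $C(\varepsilon^{2r_m}+\varepsilon^{2+2r_0})$ in absolute value. As $r_m\le r_0+1$, the proposition follows. ∎

**Remark.** For $\varepsilon\le1/\rho$, the case $m=0$ of (A.2) gives $|\tilde f/f-1|\le C\varepsilon^{2r_0}$, the rate of [7] and [3]. For $q=1$ and $k=3$, we have $Q[u^6]=9$ and $G[u^6]=15$, and the same argument with a fourth-order remainder yields
$$\tilde f/f-1=-\tfrac1{12}V'''(0)^2+O(\varepsilon^4).$$
This is in general of order $p^{-1}$. The exponent $[k/3+1]=2$ is thus a property of the ratio, not of the single integral.

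### A.2. Proof of Proposition 3.1.2

For the first bound, apply Proposition 3.1.1 with $m=1$ to each $s_a$, take the root mean square over $a$, and sum over the individuals.

For the second, fix an individual and an index $a$, and let a dot denote $\partial/\partial\theta_a$. The nodes move with the affine velocity field
$$v(z)=\dot{\hat z}+\dot TT^{-1}(z-\hat z).$$
Put $\Lambda(u,\theta)=L(\hat z(\theta)+T(\theta)u;\theta)$. Then $-\dot\Lambda=s_a-v^\top\nabla L$ at $z=\hat z+Tu$, and the derivative of $\log\det T$ is the constant $\operatorname{div}v$. Differentiating (2.1) gives

$$\frac{\partial\log\tilde f}{\partial\theta_a}=\tilde E\big[s_a-v^\top\nabla L+\operatorname{div}v\big].\tag{A.8}$$

Let $\chi$ be a fixed smooth function of $z-\hat z$, supported in $B$ and equal to $1$ for $|z-\hat z|\le\rho-\frac12$. Define

$$\sigma=s_a+e^L\operatorname{div}(e^{-L}\chi v)=s_a-\chi v^\top\nabla L+\operatorname{div}(\chi v).$$

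The added term is a control variate of the kind used by Assaraf and Caffarel [1]. It has posterior mean zero by the divergence theorem. Since $\chi=1$ near the nodes,

$$E[\sigma]=E[s_a],\qquad \tilde E[\sigma]=\partial\log\tilde f/\partial\theta_a .$$

For every $\theta$, the gradient and the Hessian of $\Lambda$ in $u$ at $u=0$ are $0$ and $I$. Those of $\dot\Lambda$ therefore vanish, so $\sigma(z)-\sigma(\hat z)=O(|z-\hat z|^3)$.

It remains to bound $\|\sigma\|_*$. Put $\Gamma=T^{-1}\dot T$. Differentiating $\nabla L(\hat z)=0$ and $T^\top D^2L(\hat z)T=I$ gives

$$\dot{\hat z}=\Psi\nabla s_a(\hat z),\qquad \Gamma+\Gamma^\top=T^\top\big\{D^2s_a(\hat z)-D^3L(\hat z)[\dot{\hat z}]\big\}T .$$

As $\Gamma$ is triangular, (3.1) implies $|\dot{\hat z}|\le M\|s_a\|_*/p$ and $\|\Gamma\|\le CM^3\|s_a\|_*/p$. Moreover, $Dv=T\Gamma T^{-1}$ and $\|T\|\|T^{-1}\|\le M$. Hence $v$ and $Dv$ are bounded on $B$ by $CM^4\|s_a\|_*/p$, and so $\|\sigma\|_*\le CM^5\|s_a\|_*$.

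Proposition 3.1.1 with $m=3$ now gives
$$|\tilde E[\sigma]-E[\sigma]|\le C\|s_a\|_*M^{5r_3+5}p^{-r_3}.$$
Taking the root mean square over $a$ and summing over the individuals completes the proof. ∎

## Appendix B: Consistency of the estimators

We prove Proposition 3.2.1. Let $(\Phi,r)$ be $(\tilde S,r_1)$ or $(\nabla\tilde\ell,r_3)$. The map sending $\theta$ to the point of $U$ nearest to $\theta+\Phi(\theta)$ is continuous. By Brouwer's theorem it has a fixed point, and a fixed point satisfies (3.2).

By Proposition 3.1.2 and $A_1$,
$$\Delta:=\sup_U\,n^{-1}|\Phi-S|_d=O_p(p^{-r}).$$
On the event in $A_3$, every solution $\hat\theta$ and every $\theta\in U$ satisfy

$$\begin{aligned}n\lambda|\hat\theta-\theta|^2&\le\{S(\theta)-S(\hat\theta)\}^\top(\hat\theta-\theta)\\&\le S(\theta)^\top(\hat\theta-\theta)+\{\Phi(\hat\theta)-S(\hat\theta)\}^\top(\hat\theta-\theta).\end{aligned}\tag{B.1}$$

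The first inequality comes from integrating the Hessian along the segment, and the second from (3.2). Taking $\theta=\theta_0$ and using $A_2$ gives

$$\lambda|\hat\theta-\theta_0|_d\le|n^{-1}S(\theta_0)|_d+\Delta=O_p(n^{-1/2})+O_p(p^{-r}).$$

For $\theta=\hat\theta_{\rm ML}$, the term $S(\theta)^\top(\hat\theta-\theta)$ in (B.1) is nonpositive, so $\lambda|\hat\theta-\hat\theta_{\rm ML}|_d\le\Delta$. Since $r_3\ge r_1=[k/3+1]$, all the assertions follow. ∎

## Appendix C: Regularity conditions for binary manifest variables

We prove Proposition 4.1.1. Constants may now also depend on $K$ and $\gamma$, and $n$ and $p$ are taken large. Put $\delta=\min(n,p)^{-\gamma}$ in case (a) and $\delta=p^{-\gamma}$ in case (b). In both cases, $\sum_a|\theta_a-\theta_{0a}|\le Cp\delta$ on $U$. In particular, $\sum_j\alpha_j\alpha_j^\top\succeq pI/(2K)$ on $U$.

### C.1. Conditions $A_1$ and $A_2$

Here $b(\eta)=\log(1+e^\eta)$, and each $s_a$ is $y_j-b'(\eta_j)$ multiplied by $1$ or by a coordinate of $z$. At $\theta_0$, it has mean zero and bounded variance under the joint law of $(y,z)$. So does its conditional mean $E[s_a]$, which gives $A_2$.

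The derivatives of $b$ of every positive order are bounded, and $b''(\eta)\ge e^{-|\eta|}/4$. Hence, on $U$,

$$D^2L(z)\succeq C^{-1}pe^{-C|z|}I,\qquad \|D^iL(z)\|\le Cp\quad(2\le i\le N+2).\tag{C.1}$$

In particular, $|\nabla L|\le Cp$ on $B$.

The function $L(z)-|z-\hat z|^2/2$ is convex with its minimum at $\hat z$, so it is nondecreasing along rays from $\hat z$. Given the direction of $z-\hat z$, the posterior density of $|z-\hat z|$ is thus the density of the length of a standard normal vector multiplied by a nonincreasing function. It follows that

$$E\big[e^{t|z-\hat z|}\big]\le G\big[e^{t|u|}\big]\qquad(t\ge0).\tag{C.2}$$

Therefore $\|s_a\|_*\le C(1+|\hat z|)$. We also have $\|\Psi\|\le1$ and $|\hat z|\le|\nabla L(0)|\le Cp$. Together with (C.1), these bounds give

$$M+|\hat z|\le C\min\big(e^{C|\hat z|},\,p\big).\tag{C.3}$$

Let $z_0$ be the mode at $\theta_0$. Under the joint law of $(y,z)$, the factor $z$ is standard normal and $|z_0|\le|z|+|z-z_0|$. By (C.2) and the Cauchy–Schwarz inequality, $e^{t|z_0|}$ has expectation at most $G[e^{2t|u|}]$. For any fixed $C_0\ge1$, every moment of
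$$W=C_0e^{C_0|z_0|}$$
is therefore bounded uniformly in $p$.

Suppose that $\delta W\le1$. On the sphere $|z-z_0|=\delta W$, the outward derivative of $L(\cdot\,;\theta_0)$ is at least $C^{-1}pe^{-C|z_0|}\delta W$, by (C.1). Replacing $\theta_0$ by $\theta\in U$ changes this derivative by at most $Cp\delta(1+|z_0|)$. If $C_0$ is large enough, the derivative stays positive, and the minimizer of the convex function $L(\cdot\,;\theta)$ lies inside the sphere. With (C.3), and $C_0$ large enough, we obtain

$$\delta W\le1\quad\Longrightarrow\quad|\hat z-z_0|\le\delta W\ \text{ and }\ M+|\hat z|\le W\quad\text{on }U.\tag{C.4}$$

If $\delta=p^{-\gamma}$, then $\delta W>1$ implies $p<W^{1/\gamma}$. So (C.3) and (C.4) give, for every $y$,

$$\sup_U\,(M+|\hat z|)\le CW^{1/\gamma}.\tag{C.5}$$

If $\delta=n^{-\gamma}$, Markov's inequality for $W^{2/\gamma}$ shows that $\max_l\delta W_l\le1$ with probability $1-O(n^{-1})$, and then (C.4) applies to every individual. In both cases, the moment bounds for $W$ imply $A_1$.

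### C.2. Condition $A_3$ in case (b)

Differentiating (1.1) twice gives the identity of Louis [10],

$$-\nabla_\theta^2\log f=E[\nabla_\theta^2L]-\operatorname{Cov}(s_1,\dots,s_d\,|\,y).\tag{C.6}$$

Apply Proposition 3.1.1 with the one-point rule to $s=|z-\hat z|^2$. By (C.2), this gives $E[|z-\hat z|^2]\le CM^5/p$. Moreover, $|s_a(z)-s_a(\hat z)|\le C(1+|\hat z|)|z-\hat z|$. By (C.5), the covariance matrix in (C.6) thus has trace at most $CW^{7/\gamma}d/p$. Its sample average is $o_p(1)$ in operator norm, uniformly on $\Theta$.

Put $x=(1,z^\top)^\top$. The matrix $\nabla_\theta^2L$ is block diagonal, and each block is a principal submatrix of some

$$b''(\eta_j)xx^\top\succeq J(z):=\tfrac14e^{-K\sqrt{q+1}\,|x|}xx^\top .$$

The function $J$ is bounded and Lipschitz, and $G[J]$ is positive definite. Using (C.4) when $\delta W\le1$ and boundedness otherwise, we get

$$\sup_\Theta\|E[J]-J(z_0)\|\le C\big(W^{5/2}p^{-1/2}+\delta W\big).$$

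Hence $n^{-1}\sum_lE_l[J]$ differs from its value at $\theta_0$ by $o_p(1)$, uniformly on $\Theta$. At $\theta_0$, it is an average of independent bounded matrices with mean $G[J]$, so it equals $G[J]+o_p(1)$. By (C.6), condition $A_3$ holds with $\lambda$ equal to half the smallest eigenvalue of $G[J]$. ∎
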